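\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\newcommand{\real}{{\mathbb{R}}}
\newcommand{\umax}{r_{\textup{ctr}}}
\newcommand{\vmax}{r_{\textup{vel}}}
\newcommand{\domain}{\mathcal{Q}}
\newcommand{\DITSP}{\operatorname{DITSP}}
\newcommand{\DTSP}{\operatorname{DTSP}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Lcsa}{L_{\mathrm{CSA}}}
\newcommand{\Tcsa}{\mathcal{T}_{\mathrm{CSA}}}
\newcommand{\ChainAlgo}{\textsc{Chain-Sweeping Algorithm}}
\newenvironment{pf}{\par\noindent\quad\textit{Proof: }}%
  {\hfill\rule{1.3ex}{1.3ex}\par\smallskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{\LARGE \bf A short proof of the stochastic Traveling Salesperson
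bounds for a double integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In this paper we revisit the fastest tour of a double integrator, with
  bounded speed and acceleration, through $n$ independent uniform points
  in a rectangle or a box, which the vehicle is allowed to leave. Savla,
  Bullo and Frazzoli showed that the tour time is of order $n^{2/3}$ in
  $\real^2$ and $n^{4/5}$ in $\real^3$, and gave recursive algorithms that
  attain these orders with high probability. We give a short proof that
  treats both dimensions together and needs no tiling and no recursion.
  Following an idea from disk scheduling, we partially order the targets
  so that any chain can be visited in one pass. Dilworth's theorem and one
  union bound then control the number of passes. A second union bound
  gives a lower bound of the same order. The resulting polynomial-time
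  algorithm has smaller upper-bound constants and approximation factors
  than the original ones, although our lower-bound constant is weaker. The
  same bounds hold for the Dubins vehicle.
\end{abstract}

\section{Introduction}
The Traveling Salesperson Problem (TSP) changes character when the
salesperson has inertia. The shortest Euclidean tour through $n$ uniformly
random points in a cube of $\real^d$, $d\ge2$, has length of order
$n^{1-1/d}$ \cite{BHH}. A vehicle with bounded acceleration, however,
cannot follow that tour without slowing down, and the cost of one leg
depends on how the neighboring legs are flown. This paper concerns the TSP
for a double integrator (DITSP) with random targets.

The main theorem of Savla, Bullo and Frazzoli \cite{SBF} states that, for
$d=2,3$, the optimal time is of order $n^{1-1/(2d-1)}$ and that an explicit
algorithm comes within a constant factor of it with high
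probability.\footnote{That is, with probability tending to one as
  $n\to+\infty$. In all asymptotic statements the region and the vehicle
  are fixed. Statements of \cite{SBF} are numbered as in its arXiv
  version.} Their proof builds on work for the Dubins vehicle \cite{SFB}.
It tiles the plane with beads and sweeps it in logarithmically many phases
with growing cells. The surviving targets are controlled by a layered
induction with Chernoff bounds and are collected by a separate tour. In
$\real^3$ a different covering is used, with five sub-phases per phase.
Itani \cite{Itani} and Adler and Karaman \cite{AK} later found the order of
growth for wide classes of dynamics, the latter using a discretization
technique from \cite{ADHT}. Adler, Gal and Karaman \cite{AGK} treat
nonuniform targets; their upper bound uses hierarchies of cells and applies
to driftless systems.

The method closest to ours comes from disk scheduling. Andrews, Bender and
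Zhang \cite{ABZ} schedule a disk head whose motion is limited by a convex
reachability function. Bachmat \cite{Bach02,Bach07} analyzes random
requests through the partial order defined by that function, relating the
number of rotations to generalized increasing subsequences by chain
decomposition. The paper \cite{Bach02} includes order-of-magnitude
estimates for reachability functions with zero derivative at the origin.
Our planar order is essentially the disk order for a quadratic reachability
function, and the idea of counting passes by antichains belongs to that
literature. We have not seen it applied to the DITSP or to the Dubins
vehicle.

This paper makes two contributions, both for independent uniform targets in
a rectangle or a box. First, we prove the upper bound in both dimensions by
a single first-moment estimate for antichains, of the kind familiar from
longest increasing subsequences \cite{Ham}. Every target lies on one of the
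passes, so there are no phases and no leftover targets. Second, we give a
short lower bound, valid with high probability, by a union bound over
itineraries in the spirit of \cite{ADHT,AK}. Both proofs are
self-contained. With the time scale $T_n$ and the turning factor $\Gamma$
defined in \eqref{eq:scales} below, the results compare as
follows.\footnote{We read Theorem~3.8 of \cite{SBF} with the factor $\Gamma$
  of its Remark~3.9; the printed theorem omits $\umax$ from that factor.}

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \cite{SBF}, $d=2$ & Here, $d=2$ & \cite{SBF}, $d=3$ & Here, $d=3$\\
\hline\hline
Upper bound on tour time & $24\,\Gamma T_n$ & $5\,\Gamma T_n$
 & $61\,\Gamma T_n$ & $9\,\Gamma T_n$\\
\hline
Approximation factor & $32\,\Gamma/\sqrt[3]{6}\approx17.6\,\Gamma$
 & $16.7\,\Gamma$ & $50\,\Gamma$ & $30\,\Gamma$\\
\hline
\end{tabular}
\end{center}

\smallskip
Our tour is produced by a different algorithm, and we do not reanalyze the
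recursive ones. Our lower bound has the same order as that of \cite{SBF}
but a smaller constant (Remark~\ref{rem:lower}); the approximation factors
we claim rest only on the bounds proved here. The worst-case and dynamic
problems of \cite{SBF} are not considered.

\section{Setup}
Let $d\in\{2,3\}$. A trajectory $p$ in $\real^d$ is \emph{feasible} if
\begin{equation}\label{eq:model}
  \ddot p(t)=u(t),\qquad \norm{u(t)}\le\umax,\qquad
  \norm{\dot p(t)}\le\vmax,
\end{equation}
where $\umax,\vmax>0$. The region is $\domain=[0,W]\times S$, with cross
section $S=[0,H]$ if $d=2$ and $S=[0,H]\times[0,D]$ if $d=3$. Its area or
volume is $V$, and we write its points as $q=(x,y)$ with $x\in[0,W]$ and
$y\in S$. The set $P$ consists of $n$ independent uniform points of
$\domain$, which are almost surely distinct. A \emph{tour} is a feasible
trajectory that visits all of $P$ and returns to its initial position and
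velocity; as in \cite{SBF}, it may leave $\domain$. The infimum of the
durations of tours is $\DITSP(P)$. Define
\begin{equation}\label{eq:scales}
  \rho=\frac{\vmax^2}{\umax},\qquad
  \Gamma=1+\frac{7\pi\rho}{3W},\qquad
  T_n=\left(\frac{Vn^{2d-2}}{\vmax\umax^{d-1}}\right)^{\frac1{2d-1}},\qquad
  L_n=\vmax T_n=\big(\rho^{d-1}Vn^{2d-2}\big)^{\frac1{2d-1}}.
\end{equation}
Thus $T_n$ is of order $n^{2/3}$ for $d=2$ and $n^{4/5}$ for $d=3$.

A \emph{Dubins path} is a regular $C^1$ curve with Lipschitz unit tangent
and curvature at most $1/\rho$ almost everywhere. Flying it at speed
$\vmax$ requires acceleration at most $\vmax^2/\rho=\umax$. As in
\cite{SBF}, it therefore suffices for the upper bound to find a short
closed Dubins path through $P$.

We use two classical facts and recall their proofs. In a partially ordered
set, a \emph{chain} consists of pairwise comparable elements and an
\emph{antichain} of pairwise incomparable ones. The \emph{width} is the
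largest size of an antichain.

\begin{lemma}[Dilworth's theorem \cite{Dil}]\label{lem:dilworth}
  A finite partially ordered set $X$ of width $K$ can be partitioned into
  $K$ chains.
\end{lemma}
\begin{pf}
  We follow Tverberg \cite{Tve} and use induction on $|X|$. Let $C$ be a
  maximal chain. If $X\setminus C$ has width $K-1$, partition it and add
  $C$. Otherwise it contains an antichain $A$ of size $K$. Let $X^-$ and
  $X^+$ consist of the elements weakly below, respectively weakly above,
  some element of $A$. Their union is $X$ and their intersection is $A$.
  Since $C$ is maximal, $X^-$ misses the top of $C$ and $X^+$ misses its
  bottom. By induction, $X^-$ splits into $K$ chains ending in $A$, and
  $X^+$ into $K$ chains starting in $A$. Join them along $A$.
\end{pf}

\begin{lemma}[Strip ordering, after Few \cite{Few}]\label{lem:strip}
  Any $k$ points of $S$ can be listed as $y_1,\dots,y_k$ so that
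  \[
    \sum_{i=1}^{k-1}\norm{y_{i+1}-y_i}\le\Lambda_k:=
    \begin{cases}H,& d=2,\\ 2\sqrt{HDk}+H+D,& d=3.\end{cases}
  \]
\end{lemma}
\begin{pf}
  For $d=2$, sort the points. For $d=3$, cut $S$ into
  $m=\lceil\sqrt{kD/H}\,\rceil$ strips of length $H$ and breadth $D/m$.
  List the points strip by strip, in alternating directions. The total
  movement along the strips is at most $mH$. A step that advances by
  $j\ge0$ strips moves at most $(j+1)D/m$ across them, so the total
  movement across is at most $(k+m)D/m$. Finally,
  $mH+kD/m+D\le\Lambda_k$.
\end{pf}

\section{The stochastic DITSP}

\subsection{Lower bounds}
Three targets visited in quick succession are nearly collinear. We show
that this is too unlikely to happen all along any of the $n!$ possible
orders.

\begin{theorem}[Lower bound on the tour time]\label{thm:lower}
  For $d\in\{2,3\}$ and all large $n$,
  $\Pr[\DITSP(P)<0.3\,T_n]\le0.91^n$.
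\end{theorem}
\begin{pf}
  Put $\tau=0.15\,T_n/n$. Suppose that a feasible trajectory visits the
  targets in the order $q_1,\dots,q_n$, with travel times
  $t_1,\dots,t_{n-1}$ of sum less than $2n\tau$. The positive integers
  $k_i=\lceil t_i/\tau\rceil$ then have sum at most $3n$. For
  $2\le i\le n-1$, let $w$ be the velocity at $q_i$. Taylor's formula gives
  \[
    \norm{q_{i+1}-q_i-t_iw}\le\tfrac12\umax t_i^2,\qquad
    \norm{q_i-q_{i-1}-t_{i-1}w}\le\tfrac12\umax t_{i-1}^2.
  \]
  Eliminating $w$ and setting $m_i=(k_{i-1}+k_i)/2$, we get
  \[
    \Big\|q_{i+1}-q_i-\frac{t_i}{t_{i-1}}(q_i-q_{i-1})\Big\|
    \le\tfrac12\umax t_i(t_i+t_{i-1})\le\umax\tau^2k_im_i.
  \]
  Also $\norm{q_{i+1}-q_i}\le\vmax\tau k_i$. Hence $q_{i+1}$ lies in the
  cylinder centered at $q_i$, with axis through $q_{i-1}$, half-length
  $\vmax\tau k_i$ and radius $\umax\tau^2k_im_i$. The volume of this
  cylinder, divided by $V$, equals
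  \[
    \frac bn\,k_i^dm_i^{d-1},\qquad b=2\omega\,(0.15)^{2d-1},
  \]
  where $\omega=2$ for $d=2$ and $\omega=\pi$ for $d=3$.

  Now fix an order and a sequence $(k_i)$ in advance, and reveal the
  targets in that order. Each cylinder is determined by the targets already
  revealed. So all $n-2$ conditions hold with probability at most
  \[
    \Big(\frac bn\Big)^{n-2}\,\prod_{i=2}^{n-1}k_i^dm_i^{d-1}
    \le\Big(\frac bn\Big)^{n-2}3^{(2d-1)n}.
  \]
  Here we used the arithmetic--geometric mean inequality: both
  $\prod k_i$ and $\prod m_i$ are at most
  $(3n/(n-2))^{n-2}\le e^23^{n-2}\le3^n$. There are $n!\le en(n/e)^n$
  orders and $\binom{3n}{n-1}\le(27/4)^n$ sequences. The probability in the
  statement is therefore at most
  \[
    \frac{en^3}{b^2}
    \left(\frac{27\,\omega\,(0.45)^{2d-1}}{2e}\right)^{n}.
  \]
  The base is less than $0.906$ for $d=2$ and less than $0.29$ for $d=3$.
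\end{pf}

\begin{remark}\label{rem:lower}
  Theorem~3.1 of \cite{SBF} states lower bounds on the expected time with
  the larger constants $\frac34 6^{1/3}$ and $\frac56(20/\pi)^{1/5}$ in
  place of $0.3$. The argument there draws the heading at a target
  independently of the other targets, whereas an optimal tour chooses its
  headings after seeing them all. We neither use nor recover those two
  constants.
\end{remark}

\subsection{Constructive upper bounds}

\subsubsection{The partial order}
Fix $\varepsilon=10^{-3}$ and let $\phi(h)=2\sqrt{\rho h}+h/\varepsilon$.
For points of $\domain$, define
\begin{equation}\label{eq:order}
  (x,y)\preceq(\bar x,\bar y)\quad\Longleftrightarrow\quad
  \bar x-x\ge\phi(\norm{\bar y-y}).
\end{equation}
The function $\phi$ is increasing, concave and subadditive, and it vanishes
only at $0$. Hence $\preceq$ is a partial order. The square root in $\phi$
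leaves room for a change of lane, and the linear term keeps the lane
changes shallow.

\begin{lemma}[One pass per chain]\label{lem:pass}
  Every finite nonempty chain lies on the graph of a $C^1$, piecewise
  quadratic function $f:[0,W]\to S$ with
  \[
    f'(0)=f'(W)=0,\qquad \norm{f''}\le1/\rho,\qquad
    \int_0^W\norm{f'}\le\varepsilon W.
  \]
  This graph, called a \emph{pass}, is a Dubins path of length at most
  $(1+\varepsilon)W$.
\end{lemma}
\begin{pf}
  Let $g(s)=2s^2$ on $[0,\frac12]$ and $g(s)=1-2(1-s)^2$ on $[\frac12,1]$.
  For consecutive elements $(x,y)\prec(\bar x,\bar y)$ of the chain, put
  $a=\bar x-x$, $h=\norm{\bar y-y}$ and
  \[
    f(x+sa)=y+g(s)(\bar y-y),\qquad 0\le s\le1.
  \]
  On this piece $f'$ vanishes at both ends. By \eqref{eq:order}, we have
  $\norm{f''}=4h/a^2\le1/\rho$ and $\int\norm{f'}=h\le\varepsilon a$.
  Extend $f$ by constants before the first element and after the last.
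  The curvature of the graph is at most $\norm{f''}$, and its length is at
  most $\int_0^W(1+\norm{f'})$.
\end{pf}

Passes are joined by the three-arc maneuver used in \cite{SBF}.

\begin{lemma}[U-turn]\label{lem:uturn}
  A Dubins path of length $\frac73\pi\rho+\norm{\bar y-y}$ leads from
  $(x,y)$, with heading parallel to the $x$-axis, to $(x,\bar y)$ with the
  opposite heading.
\end{lemma}
\begin{pf}
  Work in a plane containing both points and the initial heading. Measure
  angles from that heading, so that $\bar y-y$ points in direction $\pi/2$.
  Follow three arcs of radius $\rho$, turning the heading from $0$ down to
  $-\pi/3$, up to $4\pi/3$, and down to $\pi$. Their total length is
  $\frac73\pi\rho$. Their displacements
  $\rho(\frac{\sqrt3}2,-\frac12)$, $\rho(0,1)$ and
  $\rho(-\frac{\sqrt3}2,-\frac12)$ sum to zero. When the heading equals
  $\pi/2$, insert a segment of length $\norm{\bar y-y}$.
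\end{pf}

\subsubsection{The \ChainAlgo{} (CSA)}
Let $K$ be the width of $(P,\preceq)$. The algorithm has three steps:
\begin{enumerate}
\item partition $P$ into $K$ chains (Lemma~\ref{lem:dilworth}) and build a
  pass $f$ through each;
\item order the passes by applying Lemma~\ref{lem:strip} to the points
  $f(0)$, and repeat the last pass if $K$ is odd;
\item fly the passes at speed $\vmax$, alternately left to right and right
  to left, joining each to the next, and the last to the first, by a
  U-turn.
\end{enumerate}
A minimum chain partition is obtained from one maximum bipartite matching
\cite{Ful}, so the algorithm takes $O(n^{5/2})$ operations on real numbers
\cite{HK}. Let $\Lcsa$ be the length of the resulting closed Dubins path,
and let $\Tcsa=\Lcsa/\vmax$ be the tour time.

\begin{lemma}[Path length in terms of the width]\label{lem:length}
  For every finite nonempty $P\subset\domain$,
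  \[
    \Lcsa\le(K+1)\Big((1+3\varepsilon)W+\tfrac73\pi\rho\Big)+2\Lambda_K.
  \]
\end{lemma}
\begin{pf}
  There are at most $K+1$ passes, each of length at most
  $(1+\varepsilon)W$ and each followed by one U-turn. A pass $f$ satisfies
  $\norm{f(W)-f(0)}\le\varepsilon W$. So the U-turn between passes $f$ and
  $\bar f$ has length at most
  $\frac73\pi\rho+2\varepsilon W+\norm{\bar f(0)-f(0)}$. By
  Lemma~\ref{lem:strip} and the triangle inequality, the last terms sum to
  at most $2\Lambda_K$ around the tour.
\end{pf}

It remains to bound the width. This is the only probabilistic step in the
upper bound. Targets of an antichain that are close in $y$ must also be
close in $x$, and this is unlikely.

\begin{theorem}[Width of the random order]\label{thm:width}
  Let $\kappa_2=4.95$, $\kappa_3=8.95$ and
  $k=\lceil\kappa_dL_n/W\rceil$. For all large $n$,
  $\Pr[K\ge k]\le0.995^k$.
\end{theorem}
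\begin{pf}
  Fix $k$ of the targets and condition on their $y$-coordinates. List them
  as in Lemma~\ref{lem:strip}, and put $h_i=\norm{y_{i+1}-y_i}$. The
  listing depends only on the $y$-coordinates, so $x_1,\dots,x_k$ are still
  independent and uniform in $[0,W]$. If these targets form an antichain,
  then $|x_{i+1}-x_i|<\phi(h_i)$ for every $i<k$. Revealing the $x_i$ one
  at a time shows that this has probability at most
  \[
    \prod_{i=1}^{k-1}\frac{2\phi(h_i)}W\le\theta^{k-1},\qquad
    \theta:=\frac2W\,\phi\Big(\frac{\Lambda_k}{k-1}\Big).
  \]
  The inequality follows from the arithmetic--geometric mean inequality,
  since $\phi$ is concave and increasing. Summing over all sets of $k$
  targets gives
  \begin{equation}\label{eq:union}
    \Pr[K\ge k]\le\binom nk\theta^{k-1}
    \le\frac1\theta\Big(\frac{en\theta}k\Big)^k.
  \end{equation}
  As $n\to+\infty$ we have $\Lambda_k/(k-1)\to0$, and $\phi(h)\sim
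  2\sqrt{\rho h}$ as $h\to0$. By the choice of $k$,
  \begin{align*}
    d=2:\qquad&\frac{en\theta}k\sim\frac{4en\sqrt{\rho H}}{Wk^{3/2}}
      \longrightarrow\frac{4e}{\kappa_2^{3/2}}<0.988,\\
    d=3:\qquad&\frac{en\theta}k\sim
      \frac{4en\sqrt{2\rho}\,(HD)^{1/4}}{Wk^{5/4}}
      \longrightarrow\frac{4\sqrt2\,e}{\kappa_3^{5/4}}<0.994.
  \end{align*}
  Since $1/\theta=O(\sqrt k)$, the claim follows from \eqref{eq:union}.
\end{pf}

These estimates combine into the main result.

\begin{theorem}[Tour time in $\real^2$ and $\real^3$]\label{thm:main}
  Let $d\in\{2,3\}$, let $P$ consist of $n$ independent uniform points of
  $\domain$, and let $c_2=5$, $c_3=9$. For every double integrator
  \eqref{eq:model} there is $\alpha>0$, independent of $n$, such that for
  all large $n$
  \[
    0.3\,T_n\le\DITSP(P)\le\Tcsa\le
    c_d\Big(1+\frac{7\pi\vmax^2}{3\umax W}\Big)T_n
  \]
  with probability at least $1-\exp(-\alpha n^{1-1/(2d-1)})$. Moreover,
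  \[
    0.3\le\liminf_{n\to+\infty}\frac{\E[\DITSP(P)]}{T_n}
    \le\limsup_{n\to+\infty}\frac{\E[\Tcsa]}{T_n}\le c_d\Gamma.
  \]
\end{theorem}
\begin{pf}
  Let $k$ be as in Theorem~\ref{thm:width}. If $K<k$, then
  Lemma~\ref{lem:length} and $\Lambda_k=O(\sqrt k)$ give
  \[
    \Lcsa\le(1+3\varepsilon)\Gamma Wk+2\Lambda_k
    =\big(1.003\,\kappa_d+o(1)\big)\Gamma L_n,
  \]
  and $1.003\,\kappa_d<c_d$. Dividing by $\vmax$ gives the upper bound.
  The lower bound is Theorem~\ref{thm:lower}, and the total failure
  probability is at most $0.995^k+0.91^n$. For the expectations, note that
  $K\le n$, so $\Tcsa=O(n)$ for every $P$. The exceptional event therefore
  contributes $o(1)$.
\end{pf}

\begin{remark}
  By Theorem~\ref{thm:main}, with high probability the CSA tour takes at
  most $\frac{50}3\Gamma$ times the optimal time in $\real^2$, and at most
  $30\,\Gamma$ times the optimal time in $\real^3$. Thus the upper bounds
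  in Theorems~3.8 and~3.14 of \cite{SBF}, and the approximation factors and
  growth rates in its Remarks~3.9 and~3.15, all hold with the CSA in place
  of the recursive algorithms.
\end{remark}

\section{Extension to the Dubins vehicle}
For a given $\rho>0$, let $\DTSP_\rho(P)$ be the infimum of the lengths of
closed Dubins paths through $P$.

\begin{corollary}[Tour length for the Dubins vehicle]
  Let $d\in\{2,3\}$ and $\rho>0$, and let $P$ consist of $n$ independent
  uniform points of $\domain$. With high probability,
  \[
    0.3\,L_n\le\DTSP_\rho(P)\le\Lcsa\le
    c_d\Big(1+\frac{7\pi\rho}{3W}\Big)L_n,\qquad
    L_n=\big(\rho^{d-1}Vn^{2d-2}\big)^{\frac1{2d-1}}.
  \]
\end{corollary}
\begin{pf}
  Apply Theorem~\ref{thm:main} with $\vmax=1$ and $\umax=1/\rho$. Every
  Dubins path flown at unit speed is then feasible, and the CSA outputs a
  Dubins path. Hence $\DITSP(P)\le\DTSP_\rho(P)\le\Lcsa=\Tcsa$.
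\end{pf}

\section{Conclusions}
For uniform targets in a rectangle or a box, we have reduced the upper
bound for the stochastic DITSP to the width of one partial order, and we
have obtained each of the two matching bounds from a single union bound.
Questions left open here include the sharp constant, its true dependence on
$\rho/W$, and whether chain partitions maintained online lead to good
policies when targets arrive over time.

\end{document}
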